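# A Short Proof of the Koch–Naito Bounds for Dimension Selection with Skewness and Kurtosis

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the bounds of Koch and Naito on the expected maximum of the gaussian field that arises as the limit of multivariate skewness and kurtosis. The original proof rests on Weyl's tube formula and on the curvature invariants and critical radius of a manifold of tensors. We replace these by an inequality in one variable and a single change of variables. The argument yields the same constants in every dimension and applies to every degree $k\ge2$.

## 1 Introduction

Koch and Naito (2007) choose the number of principal components passed to independent component analysis by maximizing a bias-adjusted skewness or kurtosis. Their adjustment comes from their theorem 1, which bounds the expected maximum of a gaussian field on the sphere. They prove it by integrating the tail bounds of Kuriki and Takemura (2001), so most of the work lies in that article and in the tube formula of Weyl (1939).

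Our purpose is to prove the theorem directly from the definition of the field. A sufficiently high critical point turns out to be the only maximizer, up to sign. We can therefore use its position as a variable of integration and move it to the pole. The Jacobian is a polynomial in independent normal variables, and each of its terms either averages to zero or shifts the degrees of freedom of two chi-square variables. Beyond calculus and elementary distribution theory, the only tool is the coarea formula for a smooth map. Earlier work, including the ideas we borrow, is reviewed in section 3.

The notation is as follows. For integers $k\ge2$ and $p\ge2$, put

$$
\rho=\binom{p+k-1}{k},\qquad c=\cos\theta_k=\Big(\frac{2k-2}{3k-2}\Big)^{1/2},\qquad \tau=\tan^2\theta_k=\frac{k}{2k-2}.
$$

We write $\chi_m$ for a chi variable with $m$ degrees of freedom. Different chi variables within one expectation are independent. The density and upper tail of $\chi_m^2$ are $g_m$ and $\bar G_m$, and

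$$
\Theta_m=E[\chi_m]=\sqrt2\,\frac{\Gamma[(m+1)/2]}{\Gamma(m/2)}.
$$

The beta function is $B(\alpha,\beta)$, and $\bar B_{\alpha,\beta}$ is the upper tail of the beta distribution.

Section 2 states the results, section 3 compares the proof with existing ones, and section 4 concludes. Complete proofs are in appendix A.

## 2 Bounds for the Expected Maximum

**2.1 Null Structure.** For $u\in\mathbb R^p$, let $\phi(u)\in\mathbb R^\rho$ list the monomials

$$
\Big(\frac{k!}{\gamma_1!\cdots\gamma_p!}\Big)^{1/2}u_1^{\gamma_1}\cdots u_p^{\gamma_p},\qquad \gamma_1+\cdots+\gamma_p=k.
$$

The multinomial theorem gives

$$
\phi(u)^T\phi(u')=(u^Tu')^k. \tag{2.1}
$$

For $z\in\mathbb R^\rho$, put

$$
f_z(u)=z^T\phi(u),\qquad T(z)=\max_{u\in S^{p-1}}|f_z(u)|.
$$

If $Z\sim N(0,I_\rho)$, then $f_Z$ is the centered gaussian field with covariance $(u^Tu')^k$. We write $T=T_k(p)=T(Z)$ and $R=\|Z\|$, so that $T\le R$.

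For $N$ gaussian observations, let $\hat\beta_3$ and $\hat\beta_4$ be the largest absolute skewness and excess kurtosis of a one-dimensional projection. Then $T_k(p)$ is the limit in distribution of $\sqrt{N/k!}\,\hat\beta_k$ (Machado, 1983; Kuriki & Takemura, 2001). This identifies it as the variable studied by Koch and Naito. The limit theorem plays no part in the proof.

**2.2 Theoretical Results.** For $k=3,4$, the following is theorem 1 of Koch and Naito (2007).

**Theorem 1.** *For all $k\ge2$ and $p\ge2$,*

$$
LB_k(p)\le E[T_k(p)]\le UB_k(p),
$$

*where, with sums taken over even $e$ in $\{0,\dots,p-1\}$,*

$$
LB_k(p)=\sum_e\omega_{p-e,k}\,\Lambda_{p-e,\rho-p+e}(\tau),\qquad
UB_k(p)=LB_k(p)+c\,\Theta_\rho\,[1-\Psi(\theta_k,p)],
$$

$$
\omega_{p-e,k}=(-1)^{e/2}k^{(p-1)/2}\Big(\frac{k-1}{k}\Big)^{e/2}\frac{\Gamma[(p+1)/2]}{\Gamma[(p+1-e)/2]\,(e/2)!},
$$

$$
\Psi(\theta_k,p)=\sum_e\omega_{p-e,k}\,\bar B_{(p-e)/2,(\rho-p+e)/2}(c^2).
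$$

*Here, for $b>0$ and positive integers $m,n$,*

$$
\Lambda_{m,n}(b)=\Theta_m-\Omega_{m,n}(b),\qquad
\Omega_{m,n}(b)=\int_0^\infty\!\!\int_{a^2}^\infty g_m(\xi)\,\bar G_n(b\xi)\,d\xi\,da .
$$

*Moreover, with $\eta=(m+1)/2$ and for integers $\nu\ge1$,*

$$
\Omega_{m,2\nu}(b)=\frac{\Theta_m}{(b+1)^\eta}\Big[1+\sum_{i=1}^{\nu-1}\frac{\{b/(b+1)\}^i}{i\,B(i,\eta)}\Big],
$$

$$
\Omega_{m,2\nu-1}(b)=\Omega_{m,1}(b)+\frac{\Theta_m}{(b+1)^\eta}\sum_{i=0}^{\nu-2}\frac{\{b/(b+1)\}^{i+1/2}}{(i+1/2)\,B(i+1/2,\eta)}.
$$

Some symbols are corrupted in the copy of the original available to us, notably in $\omega_{p-e,k}$ and in the inner limit of $\Omega_{m,n}$. We have stated the constants that its proof produces. In particular, the weights, with the factor $1/(e/2)!$, are the tube coefficients on which that proof relies. By the duplication formula, they agree with those in theorem E of Cazzaniga, Lerario, and Rosana (2024).

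We derive theorem 1 from the exact distribution of $(T,R)$ on the event $T>cR$. Since $c^{-2}=1+\tau$, this event can also be written as $R^2-T^2<\tau T^2$.

**Theorem 2.** *Let $h(t,r)$ be a nonnegative Borel function on $[0,\infty)^2$ that is bounded by a polynomial and vanishes unless $r<\tau t^2$. Then*

$$
E\,h(T,R^2-T^2)=\sum_e\omega_{p-e,k}\,E\,h(\chi_{p-e},\chi^2_{\rho-p+e}).
$$

**2.3 Practical Calculations.** The proof of theorem 1 shows that

$$
LB_k(p)=E[T\,1\{T>cR\}],\qquad UB_k(p)=E[\max(T,cR)].
$$

It also gives

$$
\Lambda_{m,n}(b)=\Theta_m\,\bar B_{(m+1)/2,\,n/2}\Big(\frac1{1+b}\Big), \tag{2.2}
$$

so the bounds can be evaluated without Monte Carlo integration. For example, $k=3$ and $p=2$ give $\rho=4$, $\omega_{2,3}=\sqrt3$, and $\Psi=3\sqrt3/7$. Hence

$$
LB_3(2)=\sqrt{3\pi/2}\,\{1-(4/7)^{3/2}\}\approx1.2331,\qquad UB_3(2)\approx1.5993.
$$

The second value agrees with Table 3 of Koch and Naito (2007).

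## 3 Tube-Based Approaches

The existing proof of theorem 1 has five parts:

1. Weyl's formula for the volume of a tube in a sphere.
2. The curvature invariants of the manifold $\{\pm\phi(u):u\in S^{p-1}\}$.
3. A general characterization of the critical radius (see Johansen & Johnstone, 1990) and its evaluation for this manifold.
4. The conversion of tube volumes into tail bounds.
5. The integration of those bounds.

The first four are in Kuriki and Takemura (2001), and the fifth is in Koch and Naito (2007). Cazzaniga et al. (2024) and Breiding and Eggleston (2023) return to the second and third parts, using Weingarten maps, random matrices, and separate analyses of curvature and bottlenecks. They still rely on Weyl's formula. Azaïs, Dalmao, and De Castro (2026) obtain different bounds for the same field from the Kac–Rice formula.

Our proof differs in three ways.

- One estimate, equation A.4, gives both uniqueness and nondegeneracy of the maximizer. No theory of the critical radius is needed.
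- We integrate against the gaussian density in $\mathbb R^\rho$, where the coordinates are independent. The Jacobian is read from a Taylor expansion and integrated one coordinate at a time. No tube coordinates, curvature tensors, or integrals over normal spheres occur.
- The bounds follow from a pointwise inequality between random variables, so there are no tail bounds to derive and integrate.

The contribution is this shorter route, and several of its ingredients are known. Theorem 2 is equivalent to the tube formula of Kuriki and Takemura, and the split at $T=cR$ underlies their tail bounds. Inequality A.3 is the inequality behind their critical radius. It also appears as a variance bound in Azaïs et al. (2026), along with the decomposition used in equation A.4. The orthogonal invariance is classical (Kostlan, 1993). The coarea formula is the standard source of Kac–Rice identities, and Draisma and Horobeţ (2016) use a similar reduction to one point to count critical points of random tensors. Averaging a determinant over signs so that only matchings remain is a device of Godsil and Gutman (1981). Apart from the coarea formula, everything we need from these sources is proved below.

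## 4 Conclusion

The bounds of Koch and Naito result from replacing $T$ by $0$ or by $cR$ on the event $T\le cR$. On the complementary event, the maximizer is unique up to sign, and one change of variables gives the distribution of $T$ exactly. This proves their theorem with its original constants, for all degrees $k\ge2$ at once.

## Appendix A: Proof of Theoretical Results

Let $Q$ be an orthogonal $p\times p$ matrix. The vectors $\phi(u)$ span $\mathbb R^\rho$, so by equation 2.1 the map $\phi(u)\mapsto\phi(Qu)$ extends to an orthogonal map $\tilde Q$ of $\mathbb R^\rho$. It satisfies $f_{\tilde Qz}(Qu)=f_z(u)$. We may therefore rotate any point of the sphere to the pole $(1,0,\dots,0)$ without changing $T(z)$ or $\|z\|$.

Put $q=p-1$, and write $u=(s,v)\in S^{p-1}$ with $v\in\mathbb R^q$. Split $z=(x,y,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^{\rho-p}$ according to whether a monomial has degree $0$, $1$, or at least $2$ in $v$. Then

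$$
f_z(u)=xs^k+\sqrt k\,s^{k-1}y^Tv+w^T\psi(u), \tag{A.1}
$$

where $\psi$ collects the remaining coordinates of $\phi$.

Let $w_{ij}=w_{ji}$ be the coordinate of $w$ that belongs to $s^{k-2}v_iv_j$. Let $H(w)$ be the symmetric $q\times q$ matrix with entries $w_{ij}$ off the diagonal and $\sqrt2\,w_{ii}$ on it. Near the pole, $s=(1-\|v\|^2)^{1/2}$, so

$$
f_z(u)=x+\sqrt k\,\big(y^Tv-\tfrac12v^TMv\big)+O(\|v\|^3),\qquad M=\sqrt k\,xI_q-\sqrt{k-1}\,H(w). \tag{A.2}
$$

Call a critical point $u$ of $f_z$ on the sphere *high* if $|f_z(u)|>c\|z\|$. By equation A.2, the pole is a high critical point exactly when $z$ lies in

$$
K=\{(x,0,w):\|w\|^2<\tau x^2\}.
$$

**Lemma 1.** *If $u$ is a high critical point of $f_z$, then $\pm u$ are the only maximizers of $|f_z|$. For $z\in K$, the matrix $\operatorname{sgn}(x)M$ is positive definite.*

**Proof of Lemma 1.** After a rotation and possibly a change of sign of $z$, we may assume that the critical point is the pole, $z\in K$, and $x>0$. As $|f_z|$ is even, it suffices to consider points $(s,v)$ with $s\ge0$. For $0\le t\le1$,

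$$
kt^{k-2}(1-t^2)=2k\int_t^1t^{k-2}r\,dr\le2k\int_t^1r^{k-1}\,dr=2(1-t^k).
$$

Since $\|\phi\|=1$ on the sphere, it follows that

$$
\begin{aligned}
\|\psi\|^2&=1-s^{2k}-ks^{2k-2}(1-s^2)=2k(k-1)\int_s^1t^{2k-3}(1-t^2)\,dt\\
&\le4(k-1)\int_s^1t^{k-1}(1-t^k)\,dt=\frac{(1-s^k)^2}{\tau}.
\end{aligned} \tag{A.3}
$$

Put $\delta=x-\|w\|/\sqrt\tau>0$. By equation A.1, the Cauchy–Schwarz inequality, and $s^k\le s^2$,

$$
|f_z(s,v)|\le xs^k+(x-\delta)(1-s^k)\le x-\delta\|v\|^2. \tag{A.4}
$$

This proves the first claim. Comparison with equation A.2 gives $\sqrt k\,v^TMv\ge2\delta\|v\|^2$, which proves the second. ∎

**Proof of Theorem 2.** We use the coarea formula in the following form (see Howard, 1993, appendix). Let $\hat u$ be a smooth map from an open set $C\subset\mathbb R^\rho$ to a Riemannian manifold $\mathcal P$, and suppose that $J=\det(D\hat u\,D\hat u^T)^{1/2}$ is positive everywhere. Then, for Borel $F\ge0$,

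$$
\int_CF\,dz=\int_{\mathcal P}\Big(\int_{\hat u^{-1}(u)}\frac FJ\,d\sigma\Big)du, \tag{A.5}
$$

where $\sigma$ is surface measure on the fiber.

*Step 1: Change of variables.* Let $\mu_r=E[\chi_1^r]=2^{r/2}\Gamma[(r+1)/2]/\sqrt\pi$. Take $\mathcal P$ to be $S^{p-1}$ with antipodal points identified. Its volume is

$$
\pi^{p/2}/\Gamma(p/2)=(2\pi)^{q/2}/\mu_q.
$$

Take $C$ to be the open cone $\{z:T(z)>c\|z\|\}$. For $z\in C$, a maximizer of $|f_z|$ is a high critical point. By lemma 1, it defines a unique point $\hat u(z)\in\mathcal P$, and the fiber of $\hat u$ over the pole is $K$.

At $z\in K$ and $v=0$, equation A.2 shows that the differential of $(z,v)\mapsto\nabla_vf_z$ is $\sqrt k\,(dy-M\,dv)$. By lemma 1, $M$ is invertible. The implicit function theorem therefore continues the critical point smoothly to nearby $z$, with $dv=M^{-1}dy$ at the given point. The continued point is still high, so it equals $\hat u(z)$ by lemma 1. Thus $\hat u$ is smooth near $K$, and $J=1/|\det M|$ on $K$. Rotations carry $K$ isometrically onto every other fiber, so $\hat u$ is smooth with $J>0$ on all of $C$.

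Apply equation A.5 to

$$
F(z)=h\big(T(z),\|z\|^2-T(z)^2\big)\,(2\pi)^{-\rho/2}e^{-\|z\|^2/2},
$$

which vanishes off $C$. By rotation, every inner integral equals the one over $K$. There $d\sigma=dx\,dw$, and lemma 1 gives $T(z)=|x|$ and $|\det M|=\det(\operatorname{sgn}(x)M)$. Also, $h(|x|,\|w\|^2)$ vanishes when $(x,0,w)\notin K$, so the integral may be extended to all $(x,w)$. Substituting $\operatorname{sgn}(x)w$ for $w$, we obtain

$$
E\,h(T,R^2-T^2)=\frac1{\mu_q}\,E\Big[h(|X|,\|W\|^2)\,\det\big(\sqrt k\,|X|I_q-\sqrt{k-1}\,H(W)\big)\Big], \tag{A.6}
$$

where $X\sim N(0,1)$ and $W\sim N(0,I_{\rho-p})$ are independent.

*Step 2: Expansion.* Expand the determinant over permutations and then into monomials. A monomial that is odd in some coordinate of $W$ contributes zero, because changing the sign of that coordinate preserves $\|W\|$. This removes every monomial containing some $W_{ii}$, and every permutation with a cycle of length at least three.

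What remains are the products of $j$ disjoint transpositions, for $0\le2j\le q$. There are $N_j=q!/\{2^jj!\,(q-2j)!\}$ of these. Each gives

$$
(-1)^jk^{q/2-j}(k-1)^j\,|X|^{q-2j}
$$

times the squares of $j$ distinct coordinates of $W$.

Multiplying the density of $\chi_1$ at $t$ by $t^r/\mu_r$ gives the density of $\chi_{r+1}$. Hence the factor $|X|^{q-2j}/\mu_{q-2j}$ turns $|X|$ into $\chi_{p-2j}$. Likewise, since $\mu_2=1$, each squared coordinate adds two degrees of freedom to $\|W\|^2$. The right-hand side of equation A.6 is therefore

$$
\sum_j(-1)^jk^{q/2-j}(k-1)^j\,\frac{N_j\,\mu_{q-2j}}{\mu_q}\;E\,h(\chi_{p-2j},\chi^2_{\rho-p+2j}).
$$

Finally, $\mu_r=(r-1)\mu_{r-2}$ gives

$$
\frac{N_j\,\mu_{q-2j}}{\mu_q}=\frac{q(q-2)\cdots(q-2j+2)}{2^jj!}=\frac{\Gamma[(p+1)/2]}{\Gamma[(p+1-2j)/2]\,j!},
$$

so the $j$th coefficient is $\omega_{p-2j,k}$. ∎

**Proof of Theorem 1.** Integrate first over $a$ in the definition of $\Omega_{m,n}$, and use $\sqrt\xi\,g_m(\xi)=\Theta_m\,g_{m+1}(\xi)$. This gives

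$$
\Omega_{m,n}(b)=E[\chi_m\bar G_n(b\chi_m^2)]=\Theta_m\,E[\bar G_n(b\chi_{m+1}^2)]. \tag{A.7}
$$

The first equality shows that $\Lambda_{m,n}(b)=E[\chi_m1\{\chi_n^2<b\chi_m^2\}]$. Recall also that $\chi_m^2/(\chi_m^2+\chi_n^2)$ has the beta distribution with parameters $m/2$ and $n/2$. With the second equality, this yields equation 2.2.

Let $A=\{T>cR\}$. Theorem 2, applied to $h=t\,1\{r<\tau t^2\}$ and to $h=1\{r<\tau t^2\}$, now gives

$$
E[T\,1_A]=LB_k(p),\qquad P(A)=\Psi(\theta_k,p).
$$

The event $A$ depends only on $Z/R$, so it is independent of $R\sim\chi_\rho$. Both bounds follow on taking expectations in

$$
T\,1_A\le T\le T\,1_A+cR\,(1-1_A).
$$

It remains to verify the two series. Put $\bar G_0=0$ and $\Omega_{m,0}=0$. For $n\ge0$ and $i=n/2$, integration by parts gives $\bar G_{n+2}(2t)-\bar G_n(2t)=t^ie^{-t}/\Gamma(i+1)$. By equation A.7,

$$
\Omega_{m,n+2}(b)-\Omega_{m,n}(b)
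=\Theta_m\int_0^\infty\frac{(bt)^ie^{-bt}}{\Gamma(i+1)}\,\frac{t^{\eta-1}e^{-t}}{\Gamma(\eta)}\,dt
=\frac{\Theta_m\,b^i}{(b+1)^{\eta+i}}\,\frac{\Gamma(\eta+i)}{\Gamma(\eta)\Gamma(i+1)}.
$$

The last fraction equals $1$ for $i=0$ and $1/\{iB(i,\eta)\}$ for $i>0$. Summing over $n=0,2,\dots,2\nu-2$ gives the first series, and summing over $n=1,3,\dots,2\nu-3$ gives the second. ∎
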